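# Chordality of truncated regular vines by a single count

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular vine on $d$ variables that is truncated after level $K$, and not pruned further, defines a chordal graph whose cliques are the constraint sets on level $K$. In every junction tree of this graph, the $d-K$ cliques have size $K+1$, the separators have size $K$, and each clique is incident with at most two different separators. A short proof of this theorem of Hobæk Haff, Aas, Frigessi and Lacal is given. The proximity condition shows that each step along the last tree introduces at most one new variable. Since all $d$ variables must be reached, each step introduces exactly one. The theorem is read off from this equality, without using any earlier result on vines or chordal graphs.

*Keywords:* Bayesian Networks, regular vines, truncation, chordal graph, junction tree

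## 1. Introduction

Bayesian Networks (BNs) describe a multivariate distribution by means of a graph, and they are particularly convenient for computation when that graph is chordal (Lauritzen, 1996). Regular vines (Joe, 1996; Bedford and Cooke, 2002) describe a distribution by bivariate copulae placed on a sequence of trees. Hobæk Haff et al. (2016) learn non-Gaussian BNs by fitting truncated vines. Their main theoretical result, stated in their Propositions 1 and 2, is that a truncated vine defines a chordal graph whose cliques and separators have a special form.

This connection has been approached in several ways. Kurowicka and Cooke (2006) established chordality for the larger class of m-saturated vines, which Zhu and Kurowicka (2022) and Tran et al. (2024) later related to strongly chordal graphs. Kovács and Szántai (2012, 2017) describe vines as sequences of special junction trees, called cherry trees. Pfeifer and Kovács (2022) prove the running intersection property of the vine trees by counting the variables on a path and tracing that path back to the first tree.

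The direct arguments of Hobæk Haff et al. (2016) and Pfeifer and Kovács (2022) both start from structural facts that need proofs of their own. Both take the sizes of the constraint sets as given. The former also relies on the theorem that every pair of variables is a conditioned set exactly once.

In this paper we prove the two propositions from the definition of a regular vine alone. Like Pfeifer and Kovács (2022), we count variables, but we count them over the whole of the last tree. There the total is known in advance to be $d$, and a crude upper bound also equals $d$. The resulting equality gives the sizes of the constraint sets and a vertex-by-vertex construction of the graph at the same time.

Section 2 fixes the notation, and Section 3 contains the complete proof. In Section 4 we record some consequences and compare the argument with the closest earlier ones. Section 5 concludes.

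## 2. Regular vines and truncation

Let $1\le K\le d-1$, and let $E_0=\{1,\dots,d\}$ be the set of variables. An edge is regarded as the set of its two ends. The first $K$ levels of a *regular vine* (R-vine) are trees $T_1,\dots,T_K$ such that:

1. $T_k$ has node set $E_{k-1}$ and edge set $E_k$.
2. Proximity condition: for $k\ge2$, the two ends of an edge of $T_k$, which are themselves edges of $T_{k-1}$, have a common end.

A tree has one edge fewer than it has nodes, so $|E_k|=d-k$. The elements of $E_k$ are said to be on *level* $k$.

The *constraint sets* are defined recursively by

$$U(v)=\{v\}\quad\text{for } v\in E_0,\qquad U(e)=U(a)\cup U(b)\quad\text{for an edge } e=\{a,b\}.$$

The *conditioning set* of $e=\{a,b\}$ is $U(a)\cap U(b)$, and its *conditioned set* is the symmetric difference $U(a)\,\triangle\,U(b)$. We assume nothing about the sizes of these sets. Every node of every tree is an end of some edge, so moving upwards through the levels gives

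$$\text{each constraint set on levels } 0,\dots,K \text{ lies in a constraint set on level } K. \tag{1}$$

In a vine model, each edge carries a copula for its conditioned variables, given its conditioning variables. As in Hobæk Haff et al. (2016), the vine is *truncated after level $K$* if the independence copulae are exactly those above level $K$. Its graph $\mathcal G_K$ has vertex set $E_0$, and two distinct variables are adjacent when both belong to the conditioned set of an edge on one of the levels $1,\dots,K$. Only $T_1,\dots,T_K$ enter this definition.

## 3. From truncated R-vines to chordal graphs

A set of vertices is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. A graph is *chordal* if it has no chordless cycle on four or more vertices. A *junction tree* is a tree on the cliques in which the cliques containing any given vertex form a connected subtree. Each edge of a junction tree has a *separator*, the intersection of the two cliques it joins. Separators are counted with multiplicity.

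Put $n=d-K$. Since $T_K$ is connected, we can list its edges as $e_1,\dots,e_n$, **starting with any edge we like**, so that each $e_i$ with $i\ge2$ has an end $a_i$ in common with an earlier edge. We call this a *connected listing*, and write $\mathcal C_i=U(e_i)$. Then $U(a_i)$ lies both in $\mathcal C_i$ and in some $\mathcal C_j$ with $j<i$.

**Lemma 1.** *For $0\le k\le K$, every constraint set on level $k$ has $k+1$ elements. Moreover, for every connected listing and each $i=2,\dots,n$, there is a variable $v_i$ such that*

$$\mathcal C_i=U(a_i)\cup\{v_i\},\qquad v_i\notin \mathcal C_1\cup\dots\cup\mathcal C_{i-1}. \tag{2}$$

*Proof.* We first show that

$$|U(e)\setminus U(a)|\le1\quad\text{whenever $a$ is an end of $e$.} \tag{3}$$

This is clear on level 1. On a higher level, write $e=\{a,b\}$ and let $c$ be the common end of $a$ and $b$. Then $U(e)\setminus U(a)\subseteq U(b)\setminus U(c)$, so (3) follows by induction. In particular, a constraint set on level $k$ has at most $k+1$ elements.

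Now count each variable in the first $\mathcal C_i$ that contains it. By (1), all $d$ variables are counted, so

$$
\begin{aligned}
d&=|\mathcal C_1|+\sum_{i=2}^n\bigl|\mathcal C_i\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{i-1})\bigr|\\
&\le|\mathcal C_1|+\sum_{i=2}^n\bigl|\mathcal C_i\setminus U(a_i)\bigr|\;\le\;(K+1)+(n-1)\;=\;d.
\end{aligned}
\tag{4}
$$

Both inequalities hold term by term, so every term attains its bound. This gives (2) and $|\mathcal C_1|=K+1$. As $e_1$ was arbitrary, every constraint set on level $K$ has $K+1$ elements. The same argument applies to $T_1,\dots,T_k$ for $1\le k<K$, and level 0 is trivial. □

**Proposition 1.** *For an R-vine on $d$ variables truncated after level $K$, where $1\le K\le d-1$, the graph $\mathcal G_K$ is chordal. Its cliques are the constraint sets of the $d-K$ edges on level $K$, and these sets are distinct.*

*Proof.* Two distinct variables $u,v$ are adjacent exactly when they lie in a common $\mathcal C_i$. Indeed, adjacent variables do so by (1). Conversely, if $u,v\in\mathcal C_i$, take an edge $e=\{a,b\}$ of lowest level with $u,v\in U(e)$. Neither $U(a)$ nor $U(b)$ contains both variables. Hence one lies only in $U(a)$ and the other only in $U(b)$, so both are in the conditioned set of $e$.

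By (2), $\mathcal G_K$ is therefore built from the complete graph on $\mathcal C_1$ as follows: at step $i=2,\dots,n$, add the new vertex $v_i$ and join it to the set $U(a_i)$, which is already complete.

A cycle of length at least four that is created at step $i$ passes through $v_i$. The two neighbours of $v_i$ on the cycle lie in $U(a_i)$, so they are joined by a chord. Thus $\mathcal G_K$ is chordal. A complete set that is created at step $i$ contains $v_i$, and so lies in $\mathcal C_i$. Thus every complete set lies in one of $\mathcal C_1,\dots,\mathcal C_n$. These sets are complete, distinct by (2), and of equal size, so they are the cliques. □

The construction also produces a junction tree. At step $i$, attach $\mathcal C_i$ to any earlier clique that contains $U(a_i)$. By (2), the cliques containing a given variable remain connected. The next proposition holds for this junction tree and for all others.

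**Proposition 2.** *Under the assumptions of Proposition 1, every junction tree of $\mathcal G_K$ has $n_C=d-K$ cliques, and the following conditions hold:*

1. *Every clique has $d-n_C+1=K+1$ elements.*
2. *There are $n_C-1$ separators, each with $d-n_C=K$ elements.*
3. *The separators incident with any one clique take at most two different values. More precisely, for $e=\{a,b\}\in E_K$, each separator incident with $U(e)$ equals $U(a)$ or $U(b)$.*
4. *For $1\le k\le K$, the graph $\mathcal G_k$ of the vine truncated after level $k$ satisfies Conditions 1–3, with $k$ in place of $K$.*

*Proof.* Proposition 1 and Lemma 1 give the number and size of the cliques, and a tree on $n_C$ cliques has $n_C-1$ edges. Consider one of these edges, joining $U(e)$ and $U(f)$, with separator $\mathcal S=U(e)\cap U(f)$.

Choose a connected listing that starts with $f$. Then $e=e_i$ for some $i\ge2$, and (2) gives $\mathcal S\subseteq U(a_i)$, where $a_i$ is an end of $e$.

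Deleting the chosen edge of the junction tree splits the cliques, and hence the edges of $T_K$, into two non-empty classes. Since $T_K$ is connected, some node $c$ of $T_K$ is an end of an edge from each class. Every variable in $U(c)$ then occurs on both sides of the deleted edge, so it belongs to $\mathcal S$ by the definition of a junction tree. Hence

$$U(c)\subseteq\mathcal S\subseteq U(a_i).$$

Both outer sets have $K$ elements, so $\mathcal S=U(a_i)$. This proves Conditions 2 and 3. Condition 4 is the same result applied to $T_1,\dots,T_k$. □

This completes the proof of Propositions 1 and 2 of Hobæk Haff et al. (2016).

## 4. Network structure from a connected listing

A connected listing also orients the graph. Order the variables by taking those of $\mathcal C_1$ first, followed by $v_2,\dots,v_n$, and direct each edge towards its later end. The result is acyclic, and the parents of $v_i$ are the variables in $U(a_i)$. The parents of every vertex form a complete set, as required for a decomposable BN.

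As an illustration, take the seven-dimensional vine of Hobæk Haff et al. (2016), truncated after level 2. Its first tree has the edges $12, 13, 15, 34, 56, 57$. One connected listing of the second tree is the following.

| $i$ | $e_i$ | $\mathcal C_i$ | $U(a_i)$ | $v_i$ |
|---|---|---|---|---|
| 1 | $\{13,15\}$ | $\{1,3,5\}$ | | |
| 2 | $\{13,12\}$ | $\{1,2,3\}$ | $\{1,3\}$ | 2 |
| 3 | $\{13,34\}$ | $\{1,3,4\}$ | $\{1,3\}$ | 4 |
| 4 | $\{15,56\}$ | $\{1,5,6\}$ | $\{1,5\}$ | 6 |
| 5 | $\{15,57\}$ | $\{1,5,7\}$ | $\{1,5\}$ | 7 |

Here (4) reads $7=3+1+1+1+1$. The third column lists the cliques, and the fourth lists the separators.

The structural facts on which the original proof rests now follow as consequences.

**Corollary 1.** *In an R-vine $T_1,\dots,T_{d-1}$, every conditioned set has two elements, and every pair of variables is the conditioned set of exactly one edge. For $1\le K\le d-2$, the tree $T_{K+1}$, with its nodes replaced by their constraint sets, is a junction tree of $\mathcal G_K$.*

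*Proof.* For $\{a,b\}$ on level $k$, Lemma 1 gives $|U(a)|=|U(b)|=k$ and $|U(a)\cup U(b)|=k+1$, so the conditioned set is a pair. The graph $\mathcal G_{d-1}$ has a clique of size $d$, so every pair occurs. The vine has $\sum_{k=1}^{d-1}(d-k)=\binom d2$ edges, so no pair occurs twice.

For the last statement, root $T_{K+1}$ and list its nodes with parents before children. By the proximity condition, this is a connected listing of $E_K$, where $a_i$ is the end that $e_i$ shares with its parent. In the construction following Proposition 1, we may therefore attach each clique to that of its parent. □

The arguments closest to ours are those of Hobæk Haff et al. (2016) and Pfeifer and Kovács (2022).

Hobæk Haff et al. (2016) identify the cliques by induction on the truncation level. They use the first sentence of Corollary 1 as known (see Bedford and Cooke, 2002; Kurowicka and Cooke, 2006), and chordality itself is supplied by the theorem on m-saturated vines. They derive Condition 3 by taking $T_{K+1}$ as the junction tree. Section 3 needs none of these inputs, and it covers every junction tree.

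Pfeifer and Kovács (2022) include the sizes of the constraint sets in their definition of a vine. They suppose that a variable disappears and reappears along a path, count the variables on that path, and descend through all the lower trees to reach a contradiction in $T_1$. The idea of obtaining running intersection from a count of variables is thus already in their work. Counting over the entire tree removes the choice of a path and the need to follow it through the lower levels. It also requires only the inequality (3), so the exact sizes come out of the same count.

The graph-theoretic devices we use are classical. The construction in Proposition 1 is that of a $K$-tree, and its reverse is a perfect elimination ordering (Rose, 1970). Building a junction tree from such a sequence is standard (Lauritzen, 1996). The count (4) and the edge deletion in Proposition 2 are related to the description of junction trees as maximum-weight spanning trees (see Jensen and Jensen, 1994). The two-separator condition also appears, in the language of cherry trees, in Kovács and Szántai (2017).

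## 5. Conclusions

The description of the graph of a truncated R-vine rests on one equality. The first edge of $T_K$ supplies at most $K+1$ variables, each of the other $d-K-1$ edges supplies at most one more, and together they must supply all $d$. Chordality, the cliques and the separators of every junction tree follow directly, and the proximity condition is needed only for the bound (3).

We have treated truncated vines, which are the subject of the two propositions. For pruned vines, and for the stronger results on strong chordality, we refer to Kurowicka and Cooke (2006), Zhu and Kurowicka (2022) and Tran et al. (2024).
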